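# When Does Semiglobal, Practical, Asymptotic Stability Require a Nominal Attractor? A Sharp Integral Test for Smooth Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which settling rates force a semiglobally, practically, asymptotically stable (SPAS) compact set to be a nominal attractor. Here SPAS is required for all small gains $\alpha$, with trajectory bounds that are uniform in $\alpha$. Consider the unconstrained method $\xi^+=\xi-\alpha s(\xi)$, where $s$ has a locally Hölder derivative, and suppose that it settles in $O(T(\alpha)/\alpha)$ iterations, with $T\ge1$ nonincreasing. If $\int_0^1 d\alpha/(\alpha T(\alpha))=\infty$, then the set is globally asymptotically stable for $\dot\xi=-s(\xi)$, settling takes only $O(1/\alpha)$ iterations, and there is a smooth, gain-independent Lyapunov function. For every $T$ whose integral is finite, we construct a $C^\infty$ method on $\mathbb R^8$ for which all three conclusions fail. The first two conclusions extend to continuous gain-parametrized systems that approximate, to polynomial order in the gain, a nominal map with a locally Hölder derivative.

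## I. Introduction

We study what the semiglobal, practical, asymptotic stability (SPAS) of a gain-parametrized system implies about its nominal counterpart. Our main result is an integral test on the settling time. For fixed-step methods with smooth search directions, it identifies exactly which rates of convergence guarantee a nominal attractor, and which guarantee a gain-independent Lyapunov function.

Most SPAS theorems go in the other direction. They assume that a set is asymptotically stable for a nominal system and deduce practical stability for nearby systems [2]–[4]. Kvaternik [1] gives a sufficient condition for SPAS that uses one Lyapunov function for all gains and makes no assumption about a nominal system. This raises two questions. When is the nominal attractor really absent, rather than just unused in the analysis? And when is the Lyapunov condition necessary?

The closest converse results known to us assume a convergence rate that is uniform in the gain. Grüne [5] proves that a limit of numerical attractors is an attractor of the differential equation if and only if it is approximated by sets that attract at a uniform rate. Vallarella and Haimovich [6] show that global asymptotic stability (GAS) of a continuous-time limit is equivalent to a practical estimate for the sampled system, with a single $\mathcal{KL}$ function of elapsed time. For step size $\alpha$, these hypotheses amount to settling in $O(1/\alpha)$ iterations. Gronwall's inequality relaxes this to $o(\alpha^{-1}\log(1/\alpha))$. Beyond that horizon, an iterate need no longer be near the nominal solution with the same initial condition.

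We show that the nominal attractor is forced beyond this horizon, and we locate the exact boundary. If the search direction has a locally Hölder derivative, then settling in $O(T(\alpha)/\alpha)$ iterations implies nominal GAS whenever
$$\int_0^1\frac{d\alpha}{\alpha\,T(\alpha)}=\infty. \tag{1}$$
Under (1) the Lyapunov condition of [1] is also necessary. For every nonincreasing $T\ge 1$ that violates (1), both implications fail for some $C^\infty$ search direction in dimension eight. A second example with the same rate satisfies the Lyapunov condition of [1], although its SPAS set is not GAS for the nominal system.

The positive result follows from a lower bound on the transient left behind when any compact invariant set of a smooth map is destroyed by a continuous perturbation. No hyperbolicity or normal form is assumed. The proof combines two ideas. The first is the fixed-point argument of inverse shadowing [7], applied to the inhomogeneous variational equation on finite intervals, an equation studied for direct shadowing in [8]. The second is that a lower bound on a determinant limits the number of small singular values. This idea underlies the log-Hölder continuity theorem of Craig and Simon [9] and Lück's approximation theorem [10]. In the spectral setting, optimality is shown with almost periodic potentials [11], [12]. Our examples also use a hierarchy of time scales, but they must realize it in a smooth, finite-dimensional vector field and control every trajectory.

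Definitions and theorems appear in §II, and applications in §III. The positive results are proved in §IV, the examples are constructed in §V, and §VI concludes.

*Notation and Preliminaries:* Norms are Euclidean. For a compact set $S$, $B_r(S)$ and $\bar B_r(S)$ are its open and closed $r$-neighborhoods. A map is $C^{1,\theta}$ if its derivative is locally Hölder with exponent $\theta\in(0,1]$. A compact set is GAS if it is Lyapunov stable and every solution converges to it. We write $\Delta V(\xi)=V(\xi^+)-V(\xi)$. "For all small $\alpha$" means for all $\alpha$ in some interval $(0,\hat\alpha]$. The distance to $0$ in $\mathbb T=\mathbb R/\mathbb Z$ is $|\cdot|_{\mathbb T}$.

## II. Settling Rates and Nominal Attractors

We consider systems
$$\xi^+=f(\xi;\alpha),\qquad \xi\in\mathbb R^n,\quad \alpha\in(0,1], \tag{2}$$
with $f(\cdot\,;\alpha)$ continuous. No regularity in $\alpha$ is assumed, so $\alpha$ may index a family of gain vectors. The principal case is the fixed-step method and its nominal equation,
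$$\xi^+=\xi-\alpha s(\xi), \tag{3}$$
$$\dot\xi=-s(\xi). \tag{4}$$
Throughout, $\mathcal A$ is a nonempty compact set.

**Definition II.1.** The set $\mathcal A$ is *SPAS* for (2) if the following hold.

- (S) For each $\rho>0$ there is a $\delta>0$ such that, for all small $\alpha$, trajectories starting in $\bar B_\delta(\mathcal A)$ remain in $\bar B_\rho(\mathcal A)$.
- (B) For each $\sigma>0$ there is a $\hat\sigma$ such that, for all small $\alpha$, trajectories starting in $\bar B_\sigma(\mathcal A)$ remain in $\bar B_{\hat\sigma}(\mathcal A)$.
- (A) For each $\sigma>\rho>0$ and all small $\alpha$, there is an integer $N\ge0$ such that $\xi(0)\in\bar B_\sigma(\mathcal A)$ implies $\xi(t)\in\bar B_\rho(\mathcal A)$ for all $t\ge N$.

The least such $N$ is the *settling time* $N_{\sigma,\rho}(\alpha)$.

This is the notion of [1] with arbitrarily small residual radii and gain sets $(0,\hat\alpha]$, together with the usual boundedness requirement (B) of [3]. It places no restriction on how $N_{\sigma,\rho}(\alpha)$ grows.

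**Definition II.2.** A *gain-independent Lyapunov function* is a continuous, radially unbounded $V:\mathbb R^n\to[0,\infty)$ with zero set $\mathcal A$ and the following property. For each $\sigma>\rho>0$ and $b>0$, and all small $\alpha$,
$$\Delta V<0\ \text{ on }\bar B_\sigma(\mathcal A)\setminus B_\rho(\mathcal A),\qquad \Delta V\le b\ \text{ on }\bar B_\rho(\mathcal A).$$

These are conditions P1–P3 of [1] with $\epsilon_o=0$ and $W=-\Delta V$. As in the first example of [1], $W$ may depend on the gain.

**Definition II.3.** A continuous $F:\mathbb R^n\to\mathbb R^n$ is a *nominal map* for (2), with integer block lengths $\ell(\alpha)\ge1$, if there is a $\nu>0$ with the following property. On each compact set, the $\ell(\alpha)$-fold iterate $G_\alpha$ of $f(\cdot\,;\alpha)$ satisfies
$$\|G_\alpha-F\|\le C\alpha^\nu$$
for some $C$ and all small $\alpha$. For (3) we always take $\ell(\alpha)=\lceil1/\alpha\rceil$.

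**Definition II.4.** A *rate* is a nonincreasing function $T:(0,1]\to[1,\infty)$. It is *fast* if (1) holds, and *slow* otherwise. A system *settles at rate $T$* if $N_{\sigma,\rho}(\alpha)=O(\ell(\alpha)T(\alpha))$ as $\alpha\to0$, for each $\sigma>\rho>0$.

Our main theorem is the following.

**Theorem II.1 (Integral test).** *Let $T$ be a rate.*

*(a) Suppose that $T$ is fast, that $s$ is $C^{1,\theta}$, and that $\mathcal A$ is SPAS for (3), with settling at rate $T$. Then $\mathcal A$ is GAS for (4), and $N_{\sigma,\rho}(\alpha)=O(1/\alpha)$ for all $\sigma>\rho>0$. Moreover, (3) has a $C^\infty$ gain-independent Lyapunov function with $\nabla V^\top s>0$ outside $\mathcal A$.*

*(b) Suppose that $T$ is slow. Then there are $s_0,s_1\in C^\infty(\mathbb R^8,\mathbb R^8)$, for each of which the origin is SPAS for (3), with settling at rate $T$, but is not GAS for (4). The method with direction $s_0$ has a $C^\infty$ gain-independent Lyapunov function. The method with direction $s_1$ has no gain-independent Lyapunov function.*

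Part (a) follows from a dichotomy for the general system (2).

**Theorem II.2 (Dichotomy).** *Suppose that (2) has a $C^{1,\theta}$ nominal map $F$, not necessarily invertible, and that $\mathcal A$ is SPAS for (2). Then exactly one of the following holds.*

*(i) $\mathcal A$ is GAS for $\xi^+=F(\xi)$, and $N_{\sigma,\rho}(\alpha)=O(\ell(\alpha))$ for all $\sigma>\rho>0$.*

*(ii) $\mathcal A$ is not GAS for $\xi^+=F(\xi)$, and there are $\sigma>\rho>0$ and a slow rate $T_*$ such that $N_{\sigma,\rho}(\alpha)\ge\ell(\alpha)T_*(\alpha)$ for all small $\alpha$.*

*In particular, settling at a fast rate implies (i).*

The dichotomy rests on a statement that involves no stability hypothesis.

**Theorem II.3 (Transients).** *Let $F:\mathbb R^n\to\mathbb R^n$ be $C^{1,\theta}$ and have a forward orbit in a compact set $\Omega$. Let $U=\bar B_\eta(\Omega)$, with $\eta>0$. Let $\tau(\varepsilon)$ be the least $N\ge1$ for which some continuous map $G$, with $\|G-F\|\le\varepsilon$ on $U$, has no orbit segment $\xi(0),\dots,\xi(N)$ contained in $U$. Put $\tau(\varepsilon)=\infty$ if there is no such $N$. Then*
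$$\int_0^1\frac{d\varepsilon}{\varepsilon\,\tau(\varepsilon)}<\infty.$$

**Remark II.1 (The gap in settling times).** A rate of order $\log(1/\alpha)(\log\log(1/\alpha))^c$ is fast for $c\le1$ and slow for $c>1$. Every slow rate satisfies $T(\alpha)/\log(1/\alpha)\to\infty$, because
$$\frac{\log(1/\alpha)}{2T(\alpha)}\le\int_\alpha^{\sqrt\alpha}\frac{d\varepsilon}{\varepsilon T(\varepsilon)}\to0.$$
Hence (i) also follows if, for each $\sigma$ and $\rho$, a bound $N_{\sigma,\rho}(\alpha)=O(\ell(\alpha)\log(1/\alpha))$ holds along a single sequence of gains tending to zero. ♢

**Remark II.2 (The regularity hypotheses).** Theorem II.1(a) is false for $C^1$ directions; see Remark V.1. Theorem II.3 is false for discontinuous $G$. Indeed, take $F(\xi)=2\xi$, and let $G(\xi)=2\xi+\varepsilon$ for $\xi\ge0$ and $G(\xi)=2\xi-\varepsilon$ otherwise. Every orbit of $G$ leaves $[-1,1]$ in $O(\log(1/\varepsilon))$ steps.

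A projection onto a closed, convex set, as in [1], can be absorbed into $f$. However, active inequality constraints usually make the nominal map nonsmooth, and our theorems do not cover that case. ♢

## III. Examples

**Example III.1 (Gain-dependent certificates).** Let $s$ be $C^{1,\theta}$, and let (3) satisfy (S) and (B). Suppose that for each annulus $\bar B_\sigma(\mathcal A)\setminus B_\rho(\mathcal A)$ there are $c,C>0$ and functions $V_\alpha$ such that, on the annulus and for all small $\alpha$,
$$\alpha^C\le V_\alpha(\xi)\le\alpha^{-C},\qquad V_\alpha(\xi^+)\le(1-c\alpha)V_\alpha(\xi).$$
The functions $V_\alpha$ need not be continuous or have a limit as $\alpha\to0$.

Every trajectory leaves the annulus in $O(\alpha^{-1}\log(1/\alpha))$ steps. Taking the outer radius from (B) and the inner radius from (S), we see that (3) settles at a fast rate. By Theorem II.1(a), $\mathcal A$ is GAS for (4), and there is a single smooth Lyapunov function for all small gains. ♢

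**Example III.2 (Consensus methods).** Consider
$$x_i^+=\sum_{j=1}^m[W]_{ij}x_j-\alpha s_i(x_i),\qquad x_i\in\mathbb R^d,\quad i=1,\dots,m,$$
where $W$ is symmetric and stochastic, with norm $\mu<1$ on the orthogonal complement of the constant vectors. This is the consensus iteration treated in [1], except that the $s_i$ are now arbitrary $C^{1,\theta}$ fields. Let $\bar s$ be their mean, and assume that $\dot y=-\bar s(y)$ is forward complete, with time-one map $F_0$.

Let $y$ be the mean of the $x_i$, and let $e_i=x_i-y$. While the state remains in a compact set,
$$\|e(t)\|\le C(\mu^t+\alpha),\qquad y^+=y-\alpha\bar s(y)+O(\alpha\|e\|).$$
The error terms sum to $O(\alpha)$ over $\lceil1/\alpha\rceil$ steps. Gronwall's inequality therefore shows that $F(x)=(F_0(y),\dots,F_0(y))$ is a nominal map. It is noninvertible when $m>1$, which Theorem II.2 allows. Thus, if $\{(y,\dots,y):y\in\mathcal A_0\}$ is SPAS with settling at a fast rate, then $\mathcal A_0$ is already GAS for $F_0$. Any stabilization that depends on disagreement between the agents is necessarily slow. ♢

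**Example III.3 (Transients after a bifurcation).** Let $F_0$ be a $C^{1,\theta}$ map with a nonempty compact invariant set $\Omega$. Let $F_\alpha$ be continuous, with $\|F_\alpha-F_0\|=O(\alpha^\nu)$ on $\bar B_\eta(\Omega)$. If $\Omega$ is a fixed point destroyed in a nondegenerate saddle-node bifurcation with parameter $\alpha$, the passage time has the classical order $\alpha^{-1/2}$. For arbitrary $\Omega$, Theorem II.3 gives a slow rate $T_*$ such that, for all small $\alpha$, some orbit of $F_\alpha$ stays in $\bar B_\eta(\Omega)$ for at least $T_*(\alpha)$ steps. The maps $G_\alpha$ of Theorem II.1(b) show that this is the best possible general bound. ♢

## IV. Proofs of Theorems II.3, II.2 and II.1(a)

### 1) Preliminaries

Let $(y_t)_{t\ge0}$ be an orbit of $F$ in $\Omega$, and let $A_t=DF(y_t)$. By compactness, there are $M$ and $H$ such that
$$\|A_t\|\le M,\qquad\|F(y_t+v)-y_{t+1}-A_tv\|\le H\|v\|^{1+\theta}\quad(\|v\|\le\eta). \tag{5}$$
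Put $\kappa=\theta/(1+\theta)$.

**Construction IV.1 (The variational operator).** For $i\ge0$ and $N\ge1$, define $L_{i,N}:(\mathbb R^n)^{N+1}\to(\mathbb R^n)^N$ on $v=(v_i,\dots,v_{i+N})$ by
$$(L_{i,N}v)_t=v_{t+1}-A_tv_t,\qquad i\le t<i+N.$$
The columns belonging to $v_{i+1},\dots,v_{i+N}$ form a block triangular matrix $B$ with identity blocks on the diagonal. Since $L_{i,N}L_{i,N}^\top\succeq BB^\top$, we have
$$\det(L_{i,N}L_{i,N}^\top)\ge1,\qquad\|L_{i,N}\|\le1+M. \tag{6}$$
Let
$$\mu(i,N)=\min_{\|u\|=1}\|L_{i,N}^\top u\|$$
be the smallest of the $nN$ singular values of $L_{i,N}$. Then $L_{i,N}$ has a linear right inverse $L_{i,N}^\dagger$ of norm $1/\mu(i,N)$. ♢

The first claim shows that a perturbation which expels all orbits forces a small singular value on *every* segment of the nominal orbit.

**Claim IV.1 (Small singular values).** *If $\varepsilon^{1/(1+\theta)}\le\eta$ and $N=\tau(\varepsilon)<\infty$, then*
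$$\mu(i,N)<(1+H)\sqrt N\,\varepsilon^\kappa\qquad\text{for every }i\ge0.$$

*Proof.* Let $G$ be a map as in the definition of $\tau(\varepsilon)$, and suppose that the inequality fails for some $i$. Put $r=\varepsilon^{1/(1+\theta)}$. On the ball $\|v\|\le r$ in $(\mathbb R^n)^{N+1}$, define the continuous map
$$E(v)_t=G(y_t+v_t)-y_{t+1}-A_tv_t,\qquad i\le t<i+N.$$
By (5), each component has norm at most $(1+H)\varepsilon$. Hence
$$\|L_{i,N}^\dagger E(v)\|\le\frac{(1+H)\sqrt N\,\varepsilon}{\mu(i,N)}\le\varepsilon^{1-\kappa}=r.$$
Brouwer's theorem gives a point $v=L_{i,N}^\dagger E(v)$ in the ball. Applying $L_{i,N}$ yields $y_{t+1}+v_{t+1}=G(y_t+v_t)$ for $i\le t<i+N$. These $N+1$ points form an orbit segment of $G$ in $U$, a contradiction. ♢

The second claim shows that the small singular values at all scales must share the single bound (6).

**Claim IV.2 (Summation over scales).** *Let $c>0$, and let $\mathcal M$ be a set of positive integers. Suppose that for each $m\in\mathcal M$ there is an $N_m$ with $\mu(i,N_m)\le e^{-cm}$ for all $i$. Then*
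$$\sum_{m\in\mathcal M}\frac1{N_m+1}\le\frac nc\log(1+M).$$

*Proof.* Let $L=L_{0,K}$, with singular values $\mu_1,\dots,\mu_{nK}$. Write $\log^+=\max\{\log,0\}$. By (6),
$$\sum_l\log^+(1/\mu_l)\le\sum_l\log^+\mu_l\le nK\log(1+M). \tag{7}$$

Fix $m\in\mathcal M$ and put $d_m=\lfloor K/(N_m+1)\rfloor$. For $0\le j<d_m$, choose a unit vector attaining $\mu(j(N_m+1),N_m)$, and extend it by zero to a vector $u_j\in(\mathbb R^n)^K$. The $u_j$ have disjoint supports. So do the vectors $L^\top u_j$, since $L^\top u_j$ is supported on the indices from $j(N_m+1)$ to $j(N_m+1)+N_m$. Therefore $\|L^\top u\|\le e^{-cm}\|u\|$ on the span of the $u_j$. By the min-max principle, at least $d_m$ of the $\mu_l$ are at most $e^{-cm}$.

For a fixed $l$, at most $c^{-1}\log^+(1/\mu_l)$ positive integers $m$ satisfy $\mu_l\le e^{-cm}$. Counting these pairs $(l,m)$ and using (7), we obtain
$$\sum_{m\in\mathcal M}\left\lfloor\frac K{N_m+1}\right\rfloor\le\frac{nK}c\log(1+M).$$
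Divide by $K$ and let $K\to\infty$ in each finite partial sum. ♢

### 2) Transients

Let $N_m=\tau(e^{-m})$. Choose $m_0\ge1$ so that $e^{-m/(1+\theta)}\le\eta$ and $1+H\le e^{\kappa m/4}$ for $m\ge m_0$. Let
$$\mathcal M=\{m\ge m_0:N_m\le e^{\kappa m}\}.$$
For $m\in\mathcal M$, Claim IV.1 gives $\mu(i,N_m)\le e^{-\kappa m/4}$ for all $i$. By Claim IV.2, $\sum_{m\in\mathcal M}1/N_m<\infty$. Every other $m\ge m_0$ has $1/N_m<e^{-\kappa m}$. Since $\tau$ is nonincreasing,
$$\int_0^1\frac{d\varepsilon}{\varepsilon\tau(\varepsilon)}\le\sum_{m\ge0}\frac1{N_m}<\infty.$$
This proves Theorem II.3. □

### 3) The Dichotomy

For each fixed $j$, $G_\alpha^j\to F^j$ uniformly on compact sets as $\alpha\to0$. Thus (S) makes $\mathcal A$ Lyapunov stable for $F$, and (B) makes every orbit of $F$ bounded.

Suppose first that every orbit of $F$ comes arbitrarily close to $\mathcal A$. By stability, $\mathcal A$ is then GAS. Given $\sigma>\rho>0$, take $\delta$ from (S). The open sets $\{\xi:F^j(\xi)\in B_{\delta/2}(\mathcal A)\}$ cover $\bar B_\sigma(\mathcal A)$, so those with $j\le j_*$ cover it for some $j_*$. For all small $\alpha$, every trajectory of (2) from $\bar B_\sigma(\mathcal A)$ therefore visits $\bar B_\delta(\mathcal A)$ within $j_*\ell(\alpha)$ steps. It remains in $\bar B_\rho(\mathcal A)$ afterwards, so (i) holds.

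Otherwise, $\mathcal A$ is not GAS, and some orbit of $F$ has compact closure $\Omega$ at a positive distance $3\rho$ from $\mathcal A$. Put $U=\bar B_\rho(\Omega)$, and choose $\sigma$ with $U\subset\bar B_\sigma(\mathcal A)$. After $\lceil N_{\sigma,\rho}(\alpha)/\ell(\alpha)\rceil$ applications of $G_\alpha$, every point of $U$ lies in $\bar B_\rho(\mathcal A)$, which is disjoint from $U$. Hence, for all small $\alpha$,
$$N_{\sigma,\rho}(\alpha)/\ell(\alpha)\ge\tau(C\alpha^\nu)-1.$$
In particular, $\tau$ is finite. By Theorem II.3, $\tau(\varepsilon)\to\infty$ as $\varepsilon\to0$, and the substitution $\varepsilon=C\alpha^\nu$ shows that
$$T_*(\alpha)=\max\{1,\tau(C\alpha^\nu)-1\}$$
is a slow rate. This gives (ii).

If (ii) holds and the system settles at rate $T$, then $T_*=O(T)$, so $T$ is slow. This proves Theorem II.2. □

### 4) Fixed-Step Methods

Euler's method converges on compact subintervals of the interval of existence of a solution of (4). By (B), all solutions are therefore bounded in forward time and exist for all $t\ge0$. By (S), $\mathcal A$ is Lyapunov stable for (4), and hence forward invariant.

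The time-one map $F$ of (4) is $C^{1,\theta}$, by the variational equation and Gronwall's inequality. The global error estimate for Euler's method makes it a nominal map with $\nu=1$. Theorem II.2 now gives $N_{\sigma,\rho}(\alpha)=O(1/\alpha)$, and shows that solutions of (4) converge to $\mathcal A$ along integer times. Together with stability, this makes $\mathcal A$ GAS for (4).

We use the converse Lyapunov theorem of [13]. If a compact, forward invariant set is GAS for a locally Lipschitz differential equation, there is a $C^\infty$, radially unbounded $V\ge0$ that vanishes exactly on the set and has a negative derivative along solutions outside it. For this $V$,
$$\Delta V=-\alpha\nabla V^\top s+O(\alpha^2)$$
uniformly on compact sets. Definition II.2 follows, and Theorem II.1(a) is proved. □

## V. Proof of Theorem II.1(b)

The examples have a nondecreasing coordinate $z$, which must pass through $0$ on the way to the equilibrium. A second coordinate $x$ obeys a linear equation with input $z$. Two clocks prescribe long stretches of contraction of $x$, each followed by a long stretch of expansion.

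If a trajectory disobeys the prescription, a penalty term increases $z$. If it obeys, then even a very small nonzero $z$ makes $x$ large, which again increases $z$. A solution of (4) can remain at $z=x=0$ forever, but the discretization error prevents (3) from doing so.

### 1) Preliminaries

Let $\gamma=\sqrt2$. Since $|2t^2-r^2|\ge1$ for integers $r$ and $t\ge1$, we have $|t\gamma|_{\mathbb T}\ge1/(4t)$. For the rotation by $\gamma$ and a closed arc of length $d\le1$, this has two consequences.

- (R1) Distinct visits of an orbit to the arc are at least $1/(4d)$ steps apart.
- (R2) Every orbit visits the arc within $7/d$ steps.

To see (R2), let $Q=\lceil6/d\rceil$. Dirichlet's theorem gives a reduced fraction $r/l$ with $l\le Q$ and $|l\gamma-r|\le1/Q$, so $l\ge Q/4$. Each point of a grid of mesh $1/l\le4/Q$ is then within $1/Q$ of one of the first $l$ points of the orbit.

**Construction V.1 (The time scales).** Put $h_j=100^j$ and, for $j\ge3$,
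$$Q_j=\min\{T(e^{-h_{j-2}}),\,h_j^2\},\qquad R_j=\min_{l\ge j}2^{j-l}Q_l.$$
Since $T$ is slow, $\int_0^\infty dm/T(e^{-m})<\infty$. Splitting this integral at the points $h_j$ and using monotonicity gives $\sum_jh_j/Q_j<\infty$. In particular, the minimum defining $R_j$ is attained. Also
$$h_j/R_j\le\sum_{l\ge j}50^{j-l}h_l/Q_l,$$
so $\sum_jh_j/R_j<\infty$. We can therefore fix $j_0$ such that
$$\sum_{j\ge j_0}\frac{h_j}{R_j}\le10^{-4},\qquad 2R_j\le R_{j+1},\qquad R_j\le Q_j\le h_j^2. \tag{8}$$
♢

**Construction V.2 (The prescription).** Let $\psi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For $j\ge j_0$ and $\vartheta\in\mathbb T$, put
$$\psi_j^-(\vartheta)=\sum_{t=0}^{h_j-1}\psi(R_j|\vartheta-t\gamma|_{\mathbb T}),\qquad\psi_j^+(\vartheta)=\sum_{t=h_j}^{2h_j-1}\psi(R_j|\vartheta-t\gamma|_{\mathbb T}),$$
$$\bar\psi_j(\vartheta)=1-\sum_{t=0}^{2h_j-1}\psi\big(\tfrac12R_j|\vartheta-t\gamma|_{\mathbb T}\big).$$
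The centers $t\gamma$ are at least $1/(8h_j)\ge1250/R_j$ apart. Hence these smooth functions take values in $[0,1]$, and $\psi_j^+\psi_j^-=\psi_j^\pm\bar\psi_j=0$. Define
$$c^\pm=\sum_{j\ge j_0}e^{-j^2}\psi_j^\pm\prod_{j_0\le i<j}\bar\psi_i.$$
The $r$th derivative of the $j$th term is at most $C_re^{-j^2}(jR_j)^r$ in absolute value, which is summable by (8). Thus $c^\pm$ are nonnegative $C^\infty$ functions, and $c^+c^-=0$. ♢

The function $c^-$ will prescribe contraction and $c^+$ expansion. The factors $\bar\psi_i$ give priority to the shorter scales. The next claim shows that this takes little away from the longer ones.

**Claim V.1 (Every scale recurs).** *For each $j\ge j_0$ and $\vartheta_*\in\mathbb T$, there is an integer $t_0\in[0,4R_j]$ with the following property. Let $I_t$ be the arc of radius $1/R_j$ about $\vartheta_*+t\gamma$. Then $c^-\ge e^{-j^2}$ on $I_t$ for all but at most $h_j/20$ integers $t\in[t_0,t_0+h_j)$. Likewise, $c^+\ge e^{-j^2}$ on $I_t$ for all but at most $h_j/20$ integers $t\in[t_0+h_j,t_0+2h_j)$.*

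*Proof.* By (R2), choose $t_0\le4R_j$ with $|\vartheta_*+t_0\gamma|_{\mathbb T}\le1/R_j$. Then $\psi_j^-=1$ on $I_t$ throughout the first range, and $\psi_j^+=1$ on $I_t$ throughout the second.

An integer $t$ can be exceptional only if some $\bar\psi_i$, with $j_0\le i<j$, differs from $1$ somewhere on $I_t$. In that case
$$|\vartheta_*+(t-u)\gamma|_{\mathbb T}\le7/R_i\quad\text{for some integer }0\le u<2h_i.$$
For $t$ in either range, $t-u$ lies in an interval of length at most $2h_j$. By (R1), at most $1+112h_j/R_i$ values of $t-u$ satisfy this inequality. Each accounts for at most $2h_i$ values of $t$. The number of exceptions in either range is therefore at most
$$\sum_{j_0\le i<j}2h_i\Big(1+\frac{112h_j}{R_i}\Big)\le h_j\Big(\frac2{99}+\frac{224}{10^4}\Big)<\frac{h_j}{20}.\qquad♢$$

### 2) The Search Directions

**Construction V.3 (The vector field).** Write
$$\xi=(z,x,g,p,q)\in\mathbb R\times\mathbb R\times\mathbb R^2\times\mathbb C\times\mathbb C\cong\mathbb R^8.$$
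We place the equilibrium at $\xi^*=(2,0,0,0,0)$; a translation moves it to the origin.

The two directions differ only in the choice of a diffeomorphism $\Phi$ of $\mathbb C$, equal to the identity outside $B_{1/8}(\mathrm i)$. For $s_0$, $\Phi$ is the identity. For $s_1$, we take $\Phi(p)=\mathrm i+\mathrm i\log(p/\mathrm i)$ near $\mathrm i$. This map fixes $\mathrm i$ with derivative $1$, so a cutoff at a small enough radius joins it to the identity as a diffeomorphism. Near $\mathrm i$, it carries the field $2\pi\mathrm ip$ to the constant field $-2\pi$.

Put $\tilde p=\Phi^{-1}(p)$ and $\tilde q=\Phi^{-1}(q)$. Where these are nonzero, define the phases $\varphi=(\arg\tilde p)/2\pi$ and $\omega=(\arg\tilde q)/2\pi$ in $\mathbb T$. Choose smooth functions as follows:

- $\chi,\chi_1,\chi_2\ge0$ on $\mathbb T$ have integral $1$, and have compact supports in $(0,\frac12)$, $(\frac12,\frac34)$ and $(\frac34,1)$, respectively;
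- $a:\mathbb R\to[-1,1]$ satisfies $a(u)=\operatorname{sign}u$ for $|u|\ge\frac12$;
- $\beta\ge0$ on $\mathbb R^2$ has zero set $\{\|g\|\le2\}$.

When $\varphi\in(0,\frac12)$, regard it as a real number and put $\vartheta=\omega-\gamma\varphi\in\mathbb T$. Define a smooth field $Y$ on $\{\tilde p\tilde q\ne0\}$ by
$$\begin{aligned}
\dot{\tilde p}&=2\pi\mathrm i\,\tilde p,\qquad\dot{\tilde q}=2\pi\mathrm i\gamma\,\tilde q,\\
\dot g_1&=\tfrac\pi2\chi_1(\varphi)g_2,\\
\dot g_2&=-\tfrac\pi2\chi_1(\varphi)g_1+10\chi_2(\varphi)\big(g_1-a(g_1)\big),\\
\dot x&=\chi(\varphi)a(g_2)\,x+z,\\
\dot z&=D,
\end{aligned} \tag{9}$$
where
$$\begin{aligned}
D={}&z^2+x^2+\beta(g)+(|\tilde p|^2-1)^2+(|\tilde q|^2-1)^2\\
&+\chi(\varphi)\big[c^+(\vartheta)(1-a(g_2))+c^-(\vartheta)(1+a(g_2))\big].
\end{aligned} \tag{10}$$
Every term of $D$ is nonnegative. Let
$$\mathcal G=\{|z|\le\tfrac12,\ |x|\le1,\ \|g\|\le3,\ \tfrac12\le|\tilde p|,|\tilde q|\le\tfrac32\}.$$
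Choose a smooth $\lambda:\mathbb R^8\to[0,1]$, equal to $1$ on $\mathcal G$, with compact support in $\{|z|<1,\ 0<|\tilde p|,|\tilde q|<2\}$. Finally, set
$$X=\lambda Y+(1-\lambda)(\xi^*-\xi),\qquad s=-X.\qquad♢$$

Let $X_z$ be the first component of $X$. By (10), there is a $c_1>0$ such that, in the slab $|z|\le1$,
$$X_z\ge z^2,\qquad\text{and}\qquad X_z\ge c_1\ \text{ outside }\mathcal G. \tag{11}$$

**Claim V.2 (A trapped nominal solution).** *Equation (4) has a solution that satisfies $\xi(t)\in\mathcal G$, $z=x=0$ and $|\tilde p|=|\tilde q|=1$ for all $t\ge0$. In particular, $\xi^*$ is not GAS for (4).*

*Proof.* Take $\tilde p=e^{2\pi\mathrm it}$ and $\tilde q=e^{2\pi\mathrm i\gamma t}$. For integer $t$, both $g$ and $\vartheta=t\gamma$ are constant on $(t,t+\frac12)$. During the remaining half-period, $g$ undergoes a quarter turn and then a shear. Their composition is
$$(g_1,g_2)\mapsto\big(g_2,\ -g_1+10(g_2-a(g_2))\big).$$

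This map realizes every sign sequence, by the argument used at the anti-integrable limit [14]. Let $e_t=1$ if $c^+(t\gamma)>0$, and $e_t=-1$ otherwise. The contraction principle in $\ell^\infty(\mathbb Z)$ solves
$$u_t=e_t+\tfrac1{10}(u_{t-1}+u_{t+1}),$$
with $|u_t|\le\frac54$ and $|u_t-e_t|\le\frac14$. Hence $a(u_t)=e_t$, and the $g$-equations have a solution with $g(t)=(u_{t-1},u_t)$ at integer times. The quarter turn preserves $\|g\|$ and the shear moves $g$ along a segment, so $\|g\|<2$ at all times.

Since $c^+c^-=0$, the last term of (10) vanishes along this solution. Taking $z=x=0$ gives $D=0$ and solves (9). ♢

### 3) Practical Stability and the Settling Time

Outside the support of $\lambda$, the method is $\xi^+-\xi^*=(1-\alpha)(\xi-\xi^*)$. On that compact support its steps are uniformly bounded. This gives (B). The half-space $z\ge1$ misses the support and is forward invariant, which gives (S).

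Fix $\sigma$, and let $(\xi_k)$ be a trajectory from $\bar B_\sigma(\xi^*)$. Constants below may depend on $\sigma$, but not on $\alpha$ or on the trajectory. We measure *time* as $\alpha$ times the number of iterations.

The coordinate $z_k$ is nondecreasing until it reaches $1$. It spends bounded time below $-1$. Once $z_k\ge1$, the trajectory settles in $\bar B_\rho(\xi^*)$ within a time depending only on $\sigma$ and $\rho$. It remains to bound the time spent in $|z|<1$.

There is a $\zeta_*>0$ with the following property, for all small $\alpha$.

- (L) If $z_k$ spends time greater than $2$ in a subinterval of $(-1,1)$ of length at most $\zeta_*$, then $\xi_k\in\mathcal G$ throughout that time.

Indeed, $|X_z(\xi_{k+1})-X_z(\xi_k)|\le C\alpha$. By (11), one iterate outside $\mathcal G$ forces $X_z\ge c_1/2$ for a fixed positive time within the stay. This increases $z$ by a fixed amount, and we take $\zeta_*$ smaller than that amount.

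Put $\zeta_j=e^{-h_j/2}$. Fix $j_1\ge j_0$ such that $2\zeta_{j_1}\le\zeta_*$ and $e^{j^2}\zeta_{j-1}\le1$ for all $j>j_1$. Let $J$ be the least integer with $h_J\ge12\log(1/\alpha)$. For small $\alpha$ we have $J>j_1$ and $h_{J-2}\le\log(1/\alpha)$. Thus, by (8),
$$\zeta_J\le\alpha^6,\qquad R_J\le T(\alpha),\qquad\alpha R_J^2\to0\ \text{ as }\alpha\to0. \tag{12}$$

**Claim V.3 (Leaving the innermost layer).** *For all small $\alpha$, the time spent in $|z|\le\alpha^6$ is at most $3$.*

*Proof.* Otherwise (L) applies, and $\varphi$ makes more than two turns during the stay. There are then consecutive indices $k$ and $k+1$, neither of them the last of the stay, at which $\varphi$ is near $\frac34$. There $\Phi$ is the identity, so $p_{k+1}=(1+2\pi\mathrm i\alpha)p_k$ and
$$|p_{k+1}|^2-|p_k|^2=4\pi^2\alpha^2|p_k|^2\ge2\alpha^2.$$
By (10), $D\ge\alpha^4$ at one of these two indices. At that step $z$ increases by at least $\alpha^5>2\alpha^6$, a contradiction. ♢

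**Claim V.4 (Crossing one scale).** *For all small $\alpha$ and all $j_1<j\le J$, $z_k$ spends time at most $6R_j$ in each of the intervals $[\zeta_j,\zeta_{j-1}]$ and $[-\zeta_{j-1},-\zeta_j]$.*

*Proof.* Suppose that a stay is longer, and shift the index so that it begins at $k=0$. By (L), the trajectory lies in $\mathcal G$ during the stay, where $X=Y$. All indices used below satisfy $k\alpha\le5R_j$, and over these indices
$$\sum_k\alpha D(\xi_k)\le\zeta_{j-1}\le e^{-j^2}. \tag{13}$$

*Tracking the clocks.* Each step advances $\varphi$ by $\alpha+O(\alpha^2)$ and $\omega$ by $\gamma\alpha+O(\alpha^2)$. Therefore
$$\varphi_k=\varphi_0+k\alpha+O(\alpha R_J),\qquad\omega_k=\omega_0+\gamma k\alpha+O(\alpha R_J).$$
By (12), these errors are $o(1/R_j)$, uniformly in $j\le J$. Choose $t_*\in[0,1)$ with $\varphi_0+t_*=0$ in $\mathbb T$, and apply Claim V.1 with $\vartheta_*=\omega_0+\gamma t_*$. For integers $t_0\le t\le t_0+2h_j$, define the slots
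$$S_t=\{k:t\le k\alpha-t_*<t+1\}.$$
If $k\in S_t$ and $\chi(\varphi_k)\ne0$, then $\vartheta_k=\vartheta_*+t\gamma+O(\alpha R_J)$, so $\vartheta_k\in I_t$. A Riemann sum estimate also gives, uniformly in $t$ and $j$,
$$\sum_{k\in S_t}\alpha\chi(\varphi_k)=1+o(1). \tag{14}$$

*Contraction and expansion.* Put $b_k=\chi(\varphi_k)a(g_{2,k})$, so that $|b_k|\le\chi(\varphi_k)$. By (10), in the nonexceptional slots of the first range of Claim V.1,
$$b_k\le-\chi(\varphi_k)+e^{j^2}D(\xi_k).$$
In the nonexceptional slots of the second range,
$$b_k\ge\chi(\varphi_k)-e^{j^2}D(\xi_k).$$
Let $k_0$, $k_1$ and $k_2$ be the first indices of $S_{t_0}$, $S_{t_0+h_j}$ and $S_{t_0+2h_j}$. From (13), (14) and $\log(1+\alpha b_k)=\alpha b_k+O(\alpha^2)$, we obtain
$$\sum_{k_1\le k<k_2}\log(1+\alpha b_k)\ge\Big(\frac{19}{20}-\frac1{20}-o(1)\Big)h_j-1\ge\frac34h_j.$$
In the same way, the sum over $k_0\le k<k_1$ is at most $-\frac34h_j$.

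*Amplification.* Define positive weights by $w_{k_1}=1$ and $w_{k+1}=w_k/(1+\alpha b_k)$. The last two estimates say that $w_{k_0},w_{k_2}\le e^{-3h_j/4}$. By (14), $w_{k+1}\ge e^{-2}$ for $k\in S_{t_0+h_j}$. Since $x_{k+1}=(1+\alpha b_k)x_k+\alpha z_k$,
$$w_{k_2}x_{k_2}-w_{k_0}x_{k_0}=\sum_{k_0\le k<k_2}\alpha w_{k+1}z_k.$$
We have $|x_k|\le1$, while the $z_k$ have one sign and satisfy $|z_k|\ge\zeta_j$. Hence
$$2e^{-3h_j/4}\ge\tfrac1{10}e^{-h_j/2},$$
which is false because $h_j\ge100$. ♢

By (11), the time spent in $\zeta_{j_1}\le|z|<1$ is bounded independently of $\alpha$. Claims V.3 and V.4, with (8) and (12), bound the total time in the slab by
$$C+12\sum_{j_1<j\le J}R_j\le C+24R_J\le C+24T(\alpha).$$
For both choices of $\Phi$, the point $\xi^*$ is therefore SPAS, with settling at rate $T$.

### 4) Gain-Independent Lyapunov Functions

For $s_0$, where $\Phi$ is the identity, consider
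$$V=\Lambda(z-2)^2+\lambda(4-|p|^2)+(1-\lambda)\|(x,g,p,q)\|^2,\qquad\Lambda>0.$$
This function is smooth, radially unbounded and positive except at $\xi^*$, where it vanishes. The zeros of $X_z$ in the support of $\lambda$ form a compact subset of the interior of $\mathcal G$. Let $\mathcal N$ be an open neighborhood of these zeros whose closure lies in that interior.

For all small $\alpha$, a step from $\mathcal N$ ends in $\mathcal G$ and does not decrease $z$. Thus
$$\Delta V\le-4\pi^2\alpha^2|p|^2<0\quad\text{on }\mathcal N.$$
On the compact set $\operatorname{supp}\lambda\setminus\mathcal N$, $X_z$ has a positive minimum, so $\nabla V^\top X<0$ there if $\Lambda$ is large. Outside $\operatorname{supp}\lambda$ we have $\nabla V^\top X=-2V$. Since $\Delta V=\alpha\nabla V^\top X+O(\alpha^2)$ uniformly on compact sets, $V$ satisfies Definition II.2.

For $s_1$, suppose that a gain-independent Lyapunov function $V$ exists. Letting $\alpha\to0$ on finite time intervals shows that $V$ is nonincreasing along the solution of Claim V.2. It is therefore constant on the omega-limit set $\Omega$ of that solution. This set is compact and invariant, and $z=x=0$ on it.

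Because $\gamma$ is irrational, $\Omega$ projects onto the whole torus of phases. Choose $\xi\in\Omega$ with $\tilde p=\tilde q=\mathrm i$. Along the solution from $\xi$, for a short time, $z$, $x$ and $g$ are constant, while $\dot p=-2\pi$ and $\dot q=-2\pi\gamma$. Every sufficiently small Euler step from $\xi$ is thus exact and ends in $\Omega$. Hence $\Delta V(\xi)=0$ for all small $\alpha$, contradicting Definition II.2. This completes the proof of Theorem II.1. □

**Remark V.1 (Failure for $C^1$ directions).** In Construction V.3, keep only the variables $(z,p)$, let $\Phi$ be the identity, and take
$$D=\frac{|z|}{\log\log(e^e/|z|)}+(|p|^2-1)^2,$$
with the first term equal to $0$ at $z=0$. The resulting direction on $\mathbb R^3$ is $C^1$, and (4) has the periodic orbit $z=0$, $|p|=1$. The proofs of (S), (B), (L) and Claim V.3 are unchanged. The layer $e^{-m-1}\le|z|\le e^{-m}$ is crossed in time $O(\log(m+2))$. Summing over $m\le6\log(1/\alpha)$ shows that (3) settles at a rate of order $\log(1/\alpha)\log\log(1/\alpha)$, which is fast. ♢

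## VI. Conclusions

For a continuous system that approximates a $C^{1,\theta}$ nominal map to polynomial order, a SPAS set is either nominally GAS or has a settling time bounded below by a slow rate. For unconstrained fixed-step methods this boundary is exact, already for $C^\infty$ directions in dimension eight. The same integral decides which settling rates guarantee a gain-independent Lyapunov function. We have not determined the smallest dimension in which the test is sharp, or whether analytic directions obey a stronger bound.

## References

[1] K. Kvaternik, "A characterization of semiglobal, practical, asymptotic stability for gain-parametrized systems," arXiv:1905.08163, 2019.

[2] P. E. Kloeden and J. Lorenz, "Stable attracting sets in dynamical systems and in their one-step discretizations," *SIAM J. Numer. Anal.*, vol. 23, 1986.

[3] L. Moreau and D. Aeyels, "Practical stability and stabilization," *IEEE Trans. Automat. Control*, vol. 45, 2000.

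[4] R. Goebel, R. G. Sanfelice, and A. R. Teel, "Hybrid dynamical systems," *IEEE Control Syst. Mag.*, vol. 29, 2009.

[5] L. Grüne, "Persistence of attractors for one-step discretization of ordinary differential equations," *IMA J. Numer. Anal.*, vol. 21, pp. 751–767, 2001.

[6] A. J. Vallarella and H. Haimovich, "On the stability of nonlinear sampled-data systems and their continuous-time limits," arXiv:2202.10549, 2022.

[7] S. Yu. Pilyugin, "Inverse shadowing by continuous methods," *Discrete Contin. Dyn. Syst.*, vol. 8, 2002.

[8] S. Tikhomirov, "Hölder shadowing on finite intervals," arXiv:1106.4053, 2011.

[9] W. Craig and B. Simon, "Subharmonicity of the Lyaponov index," *Duke Math. J.*, vol. 50, pp. 551–560, 1983.

[10] W. Lück, "Approximating $L^2$-invariants by their finite-dimensional analogues," *Geom. Funct. Anal.*, vol. 4, 1994.

[11] W. Craig, "Pure point spectrum for discrete almost periodic Schrödinger operators," *Comm. Math. Phys.*, vol. 88, pp. 113–131, 1983.

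[12] Z. Gan and H. Krüger, "Optimality of log Hölder continuity of the integrated density of states," *Math. Nachr.*, vol. 284, 2011.

[13] Y. Lin, E. D. Sontag, and Y. Wang, "A smooth converse Lyapunov theorem for robust stability," *SIAM J. Control Optim.*, vol. 34, 1996.

[14] S. Aubry and G. Abramovici, "Chaotic trajectories in the standard map. The concept of anti-integrability," *Physica D*, vol. 43, 1990.
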